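# A HOMOTOPY CRITERION FOR LOWER SEMICONTINUITY OF THE SOLUTION MAPPING OF VECTOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider weak vector equilibrium problems on a convex body in $\mathbb R^n$, ordered by $\mathbb R^m_+$. The bifunction is continuous, zero on the diagonal and quasiconvex in its second variable, and it is perturbed uniformly within this class. For $n\ge 2m+1$ we give a necessary and sufficient condition for lower semicontinuity of the solution mapping: near each solution, the directions of ε-improvement must define a homotopically nontrivial map into a sphere. For convex problems in dimension at least $2m+1$, possibly infinite, we deduce that weighted sums determine which solutions are stable. Both results fail for $n=2m$ when $m\ne1,3,7$. Stability of a given solution of a semialgebraic problem is decidable if $n\ge2m+1$. If $8\le n\le 2m-7$, it is undecidable even for piecewise linear vector variational inequalities.

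**Key words:** *vector equilibrium problem, lower semicontinuity, essential solution, scalarization, homotopy, undecidability*

**Mathematics Subject Classification:** *49J40, 49K40, 90C31, 55Q55, 03D35*

---

## 1 Introduction

A basic question about a parametric equilibrium problem is which of its solutions survive small changes of the data. Kimura, Liou and Yao [13] approached this question for vector problems through approximate solutions, with the tolerance as parameter. This paper treats the remaining case of zero tolerance.

Let $K$ be a nonempty compact convex subset of a real Hausdorff locally convex space $X$, and let $C=\mathbb R^m_+$. Denote by $\mathcal Q(K)$ the set of continuous $f:K\times K\to\mathbb R^m$ such that $f(x,x)=0$ and every $f_i(x,\cdot)$ is quasiconvex. Let $\mathcal C(K)$ be the subset in which every $f_i(x,\cdot)$ is convex. We use the norm $\|f\|=\max_{i,x,y}|f_i(x,y)|$. The vector equilibrium problem asks for $x\in K$ with

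$$(\mathrm{VEP})\qquad f(x,y)\notin-\operatorname{int}C\quad\text{for all }y\in K.$$

Write $S(f)$ for its solution set, and $\Omega_f(\varepsilon)$ for the set obtained when $f$ is replaced by $f+\varepsilon$.

In [13], conditions are given for $\Omega_f$ to be upper semicontinuous on $\operatorname{int}C\cup\{0\}$ and lower semicontinuous (l.s.c.) on $\operatorname{int}C$. For $\varepsilon\in\operatorname{int}C$, changes of the tolerance control all other perturbations, because

$$\Omega_f(\varepsilon-\delta\mathbf 1)\subset\Omega_g(\varepsilon)\quad\text{if }\|g-f\|\le\delta,$$

where $\mathbf 1=(1,\dots,1)$. At $\varepsilon=0$ the left side is empty for $\delta>0$, and a different mechanism is at work.

**Example 1.1.** Let $K=[-1,1]^4\subset\mathbb R^4=\mathbb C^2$, and put

$$H(z,w)=(2z^2\bar w,\ |z|^4-|w|^2)\in\mathbb R^3,\qquad F_1=(H,1),\quad F_2=(H,-1).$$

Let $f_i(x,y)=\langle F_i(x),y-x\rangle$. The origin is an isolated solution, and every sufficiently close problem in $\mathcal Q(K)$ has a solution near it. Nevertheless, an arbitrarily small continuous change of the family $\xi_1f_1+\xi_2f_2$ removes the solution for all weights $\xi$ at once. See Theorem 3.7.

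Earlier work on exact solutions gives sufficient conditions for lower semicontinuity [2], often by combining weighted sums with strict monotonicity [9]. It also gives generic stability and the existence of essential components [18, 21], following Fort [7]. Characterizations such as that of [22] use uniform bounds on the gap functions of the perturbed problems. For fixed points, the index gives a criterion in terms of the unperturbed map alone (O'Neill [17]). To our knowledge, no complete criterion of this kind was available for vector equilibrium problems.

We prove the following, where $n=\dim K$.

1. If $2m+1\le n<\infty$, the stable solutions of every $f\in\mathcal Q(K)$ are characterized by a homotopy condition on $f$ (Theorem 3.2 and Corollary 3.3). No monotonicity, concavity or smoothness is assumed. Solutions may be nonisolated or lie on the boundary.
2. If $2m+1\le n\le\infty$, a solution is stable in $\mathcal C(K)$ exactly when it is stable for the family of weighted sums (Theorem 3.5).
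3. Both statements fail for $n=2m$ whenever $m\notin\{1,3,7\}$ (Theorem 3.7).
4. For semialgebraic data, stability of a given solution is decidable if $n\ge 2m+1$ and undecidable if $8\le n\le2m-7$ (Theorems 3.8 and 3.9). In the latter range, no necessary and sufficient condition can be checked by an algorithm.

The closest earlier work is that of Franek and Krčál [8]. They reduce robust solvability of systems of equations to an extension problem for maps into spheres, which is decidable in the stable range and in general undecidable beyond it [5]. For VEP the role of the sphere is played by the complement of $m$ convex cones, whose homotopy type varies with $x$. Our main step replaces this problem by a single map into a sphere. The idea that a first obstruction is complete in a range of dimensions comes from embedding and intersection theory [12, 14, 19]. The encoding of Diophantine equations by Whitehead products comes from [5]; we need a version embedded in a Euclidean space of low dimension.

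## 2 Preliminaries

All maps are continuous. We write $\mathbb S=S^{n-1}$ and $\nu(z)=z/|z|$, and $B(x,r)$ is a closed Euclidean ball. Let $\Delta$ be the standard simplex in $\mathbb R^m$, with vertices $e_i$ and faces $\Delta_I$, $\emptyset\ne I\subset\{1,\dots,m\}$.

**Definition 2.1.** Let $\mathcal F$ be $\mathcal Q(K)$ or $\mathcal C(K)$, and let $f\in\mathcal F$. A compact set $D\subset K$ is *removable in $\mathcal F$* if there are $g\in\mathcal F$ arbitrarily close to $f$ with $S(g)\cap D=\emptyset$. A point $x_0\in S(f)$ is *stable* (or essential) *in $\mathcal F$* if none of its closed neighborhoods in $K$ is removable. If no class is named, $\mathcal Q(K)$ is meant.

Thus $S:\mathcal F\to2^K$ is l.s.c. at $f$ if and only if all points of $S(f)$ are stable in $\mathcal F$.

We use four known results. A map is *$k$-connected* if it induces isomorphisms on $\pi_i$ for $i<k$ and a surjection on $\pi_k$.

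**Lemma 2.2** ([4]). *A multifunction $\Pi$ from a compact Hausdorff space to a topological vector space has a continuous selection if its values are nonempty and convex and every set $\{x:p\in\Pi(x)\}$ is open.*

**Lemma 2.3** (Borsuk). *Let $A$ be a closed subset of a metric space $W$. A map from $A$ to a sphere extends to a neighborhood of $A$, and whether it extends to $W$ depends only on its homotopy class. Two maps from $W$ to a sphere that are homotopic on $A$ are homotopic on a neighborhood of $A$.*

For subspaces $A,B$ of $Z$, let $\operatorname{Path}(Z;A,B)$ be the space of paths in $Z$ from $A$ to $B$. This is the homotopy pullback of $A\to Z\leftarrow B$.

**Lemma 2.4** (Blakers–Massey; see [16]). *Let $A,B$ be open subsets of a space, with $A\cap B$ simply connected. If the inclusions of $A\cap B$ in $A$ and in $B$ are $k$-connected, $k\ge2$, then the inclusion $A\cap B\to\operatorname{Path}(A\cup B;A,B)$ by constant paths is $(2k-1)$-connected.*

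**Lemma 2.5** ([1, 20]). *The Whitehead square $[\iota_j,\iota_j]\in\pi_{2j-1}(S^j)$ has zero suspension. It is nonzero if $j\notin\{1,3,7\}$, and has infinite order if $j$ is even.*

**Definition 2.6.** A *cap* is a set $\nu(L)\subset\mathbb S$, where $L\subset\mathbb R^n\setminus\{0\}$ is compact, convex and possibly empty. Equivalently, it is the intersection of $\mathbb S$ with a closed pointed convex cone.

Intersections of caps are caps. A cap contains no antipodal pair, and it has arbitrarily small neighborhoods that are caps.

**Proposition 2.7.** *For caps $Q_1,\dots,Q_m$ put*

$$Y=\mathbb S\setminus\bigcup_iQ_i,\qquad T=\Big\{s:\Delta\to\mathbb S\ :\ s(\Delta_I)\cap\bigcap_{i\in I}Q_i=\emptyset\text{ for all }I\Big\}.$$

*Give $T$ the uniform topology, and identify $Y$ with the constant maps in $T$. If $n-m\ge2$, then:*

(i) *$Y$ is $(n-m-1)$-connected;*

(ii) *the inclusion $Y\to T$ is $(2n-2m-1)$-connected.*

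*Proof.* (i) The set $A_i=\{p:\langle p,v\rangle<0\text{ for all }v\in Q_i\}$ is nonempty, open and convex. By separation, a unit vector $u$ lies outside $Q_i$ if and only if $\langle p,u\rangle>0$ for some $p\in A_i$.

Let $\varphi:S^l\to Y$, where $-1\le l\le n-m-1$. The case $l=-1$ will show that $Y\neq\emptyset$. Lemma 2.2 gives maps $p_i:S^l\to A_i$ with $\langle p_i,\varphi\rangle>0$. Extend them to maps $B^{l+1}\to A_i$, which we may take smooth by approximation.

The image of $(z,\xi)\mapsto\sum\xi_ip_i(z)$ has measure zero, since $\dim(B^{l+1}\times\Delta)=l+m<n$. Subtract from all the $p_i$ the same small vector outside this image. The preceding conditions persist, and now $0\notin\operatorname{co}\{p_1(z),\dots,p_m(z)\}$ for every $z$. Hence the convex sets $\{u:\langle p_i(z),u\rangle>0\text{ for all }i\}$ are nonempty and have a continuous selection $\psi$. The map $\nu\psi$ sends $B^{l+1}$ into $Y$. On $S^l$ it is joined to $\varphi$ within $Y$ by normalized segments.

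(ii) We use induction on $m$. For $m=1$ we have $T=Y$. Let $m\ge2$ and $k=n-m$. Let $Y',T'$ be the spaces for the caps $Q_i$, $i<m$, and $Y'',T''$ those for the caps $Q_i\cap Q_m$, $i<m$. With $O=\mathbb S\setminus Q_m$,

$$Y=Y'\cap O,\qquad Y''=Y'\cup O.$$

By (i), $Y$ is $(k-1)$-connected, while $Y'$ and $O$ are $k$-connected. So $Y\to\operatorname{Path}(Y'';Y',O)$ is $(2k-1)$-connected by Lemma 2.4.

Regard $\Delta$ as the cone with vertex $e_m$ over the opposite face. Sending $s$ to the path $t\mapsto s((1-t)\,\cdot+te_m)$ identifies $T$ with $\operatorname{Path}(T'';T',O)$. By induction, $Y'\to T'$ and $Y''\to T''$ are $(2k+1)$-connected. The exact homotopy sequences of the two homotopy pullbacks and the five lemma show that $\operatorname{Path}(Y'';Y',O)\to T$ is $2k$-connected. The composite $Y\to T$ is therefore $(2k-1)$-connected. □

**Definition 2.8.** Let $D\subset\mathbb R^n$ and $\Gamma\subset D\times\mathbb S$ be compact, and put $\pi(x,v)=v$. We call $\Gamma$ *avoidable* if it is disjoint from the graph of some map $u:D\to\mathbb S$. We call it *trivial* if $\pi|_\Gamma$ is homotopic to $(x,v)\mapsto w(x)$ for some map $w:D\to\mathbb S$.

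Maps into a sphere that are never antipodal are homotopic. Hence an avoidable set is trivial, with $w=-u$. If $D$ is convex, then $\Gamma$ is trivial exactly when $\pi|_\Gamma$ is null-homotopic. The empty map counts as null-homotopic.

**Proposition 2.9.** *Let $D\subset\mathbb R^n$ be compact. Let $Q_1,\dots,Q_m$ be multifunctions on $D$ with closed graphs whose values are caps, and let $\Gamma$ be the union of their graphs. Suppose that $m=1$ or $n\ge2m+1$. If $\Gamma$ is trivial, then it is avoidable.*

*Proof.* By Lemma 2.3, $w$ extends to a neighborhood of $D$, and $\pi$ is homotopic to $(x,v)\mapsto w(x)$ on an open neighborhood $N$ of $\Gamma$ in $\mathbb R^n\times\mathbb S$. The $Q_i$ are upper semicontinuous. So for each $z\in D$ there are caps $Q_i^z$ and an open ball $U_z$ about $z$, contained in the domain of $w$, such that

$$U_z\times Q_i^z\subset N,\qquad Q_i(x)\subset Q_i^z\quad(x\in U_z\cap D).$$

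Triangulate $\mathbb R^n$, and let $P$ be the finite complex generated by the simplices meeting $D$. If the mesh is small, the closed star in $P$ of each vertex $a$ lies in some $U_{z(a)}$. For a simplex $\sigma$ of $P$, let $Q_i(\sigma)$ be the intersection of the caps $Q_i^{z(a)}$ over its vertices. For $x\in\sigma\cap D$ and every face $\sigma'$ of $\sigma$,

$$Q_i(x)\subset Q_i(\sigma)\subset Q_i(\sigma'),\qquad \sigma\times Q_i(\sigma')\subset N.\tag{2.1}$$

For a cell $e=\sigma\times\Delta_I$ of $P\times\Delta$, put $Q(e)=\bigcap_{i\in I}Q_i(\sigma)$. These caps grow on passing to faces, so the cells with $Q(e)\ne\emptyset$ form a subcomplex $E$. Choose $q_e\in Q(e)$ for each such cell. On the simplex $e^0<\dots<e^l$ of the barycentric subdivision of $E$, with barycentric coordinates $t_j$, define

$$q=\nu\Big(\sum_jt_jq_{e^j}\Big)\in Q(e^0).$$

If $(x,\xi)$ belongs to a cell $e$ of $E$, then $q(x,\xi)\in Q(e^0)$ for some face $e^0$ of $e$. Consequently

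$$-q(x,\xi)\notin Q(e),\qquad (x,q(x,\xi))\in N.$$

By the second property, $q$ is homotopic on $E$ to $(x,\xi)\mapsto w(x)$. Hence $q$ extends to $P\times\Delta$. By the first, $s=-q$ satisfies $s(e)\cap Q(e)=\emptyset$ for every cell of $P\times\Delta$.

Let $Y_\sigma\subset T_\sigma$ be the spaces of Proposition 2.7 for the caps $Q_i(\sigma)$. Both increase with $\sigma$, and $x\mapsto s(x,\cdot)$ maps each $\sigma$ into $T_\sigma$. Each pair $(T_\sigma,Y_\sigma)$ is $n$-connected: either $m=1$ and the two spaces coincide, or $2n-2m-1\ge n$.

By induction over the skeleta of $P$, we deform $x\mapsto s(x,\cdot)$ so that each $\sigma$ stays in $T_\sigma$ and ends in $Y_\sigma$. At the step for $\sigma$, the map already given on $(\sigma\times\{0\})\cup(\partial\sigma\times[0,1])$ is a disk of dimension at most $n$ in $T_\sigma$ with boundary in $Y_\sigma$. It can be deformed into $Y_\sigma$ relative to its boundary, which provides the required extension. The final map $u:P\to\mathbb S$ avoids $\Gamma$ by (2.1). □

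The last preliminary result is an embedded form of [5, Theorem 1.1(a)].

**Proposition 2.10.** *Fix an even $j\ge2$. There is no algorithm for the following problem. The input is a finite simplicial complex $W$ in $\mathbb R^{2j+3}$, a subcomplex $A$, and a simplexwise linear map $\alpha:A\to\mathbb R^{j+1}\setminus\{0\}$, all with rational data. The question is whether $\alpha$ extends to a map $W\to\mathbb R^{j+1}\setminus\{0\}$.*

*Proof.* By Matiyasevich's theorem [15], integer solvability of finite systems of equations of the forms $x+y=z$, $xy=z$, $x=1$ is undecidable. Each such equation can be written as

$$d_1d_2+d_3d_4+d_5d_6=0,\tag{2.2}$$

where each $d_l$ is an unknown or one of $0,1,-1$.

Let $M$ be the connected sum of three copies of $S^j\times S^j$. It is a smooth hypersurface of $\mathbb R^{2j+1}$, so we can fix a realization of it there as a rational simplicial complex. Up to homotopy, $M$ is a wedge of six suitably oriented $j$-spheres $\gamma_1,\dots,\gamma_6$, with a $2j$-cell attached by $[\gamma_1,\gamma_2]+[\gamma_3,\gamma_4]+[\gamma_5,\gamma_6]$. By bilinearity of Whitehead products and Lemma 2.5, a map $\varphi:M\to S^j$ with $\deg(\varphi\gamma_l)=d_l$ exists if and only if (2.2) holds.

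Fix a triangulated $j$-sphere $\Sigma$ fine enough to represent the $\gamma_l$ simplicially, and to carry rational simplexwise linear maps into $\mathbb R^{j+1}\setminus\{0\}$ of degrees $0,1,-1$.

Given a system, take a copy of $M$ for each equation, and a copy of $\Sigma$ for each unknown and each of the three constants. For every equation and every $l$, attach the simplicial mapping cylinder of $\gamma_l$ (see [11, §2.C]) between the sphere of $d_l$ and the manifold of that equation. Let $W$ be the barycentric subdivision of the result. Let $A$ consist of the three spheres of the constants, and let $\alpha$ have the corresponding degrees. Then $\alpha$ extends if and only if the system is solvable.

It remains to embed $W$. The union $M^*$ of the copies of $M$ is a full subcomplex, and every other simplex has at most $j+2$ vertices. Place the copies disjointly in the hyperplane $x_{2j+3}=0$. Choose the remaining vertices successively as rational points with $x_{2j+3}>0$, each outside the affine hulls of all sets of at most $2j+3$ earlier vertices.

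Suppose that two points of $W$ have the same image. If the image lies in the hyperplane, both points belong to $M^*$ and are equal. Otherwise the difference of their barycentric coordinates is an affine dependence among at most $2j+4$ vertices. By construction it involves no vertex outside $M^*$. Since $M^*$ is full and embedded, the coordinates at the vertices of $M^*$ agree as well. □

## 3 Main Results

Except in Theorem 3.5, $K$ is a compact convex subset of $\mathbb R^n$ with nonempty interior. Fix $c\in\operatorname{int}K$, and let $d=\operatorname{diam}K$. For $0<\tau<1$ put $K_\tau=(1-\tau)K+\tau c\subset\operatorname{int}K$. From now on $\varepsilon$ is a positive number. Given $f\in\mathcal Q(K)$, define

$$L_i(x)=\begin{cases}\{y\in K_\tau:f_i(x,y)+\varepsilon\le0\},&x\in\operatorname{int}K,\\ K_\tau,&x\in\operatorname{bd}K,\end{cases}$$

and, for compact $D\subset K$,

$$\Gamma_{\varepsilon,\tau}(D)=\{(x,\nu(y-x)):x\in D,\ y\in L_1(x)\cup\dots\cup L_m(x)\}.$$

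This set records the directions in which some criterion improves by $\varepsilon$, together with inward directions at the boundary. Each $L_i$ has convex values and a compact graph disjoint from the diagonal. So the caps $Q_i(x)=\nu(L_i(x)-x)$ are as in Proposition 2.9.

We begin by translating perturbations into fields of directions. This step holds for all $n$ and $m$.

**Theorem 3.1.** *Let $f\in\mathcal Q(K)$, let $D\subset K$ be compact, and let $\varepsilon>0$.*

(i) *If $g\in\mathcal Q(K)$, $\|g-f\|<\varepsilon$ and $S(g)\cap D=\emptyset$, then $\Gamma_{\varepsilon,\tau}(D)$ is avoidable for every $\tau$.*

(ii) *If $\Gamma_{\varepsilon,\tau}(D)$ is avoidable for every $\tau$, then there is $g\in\mathcal Q(K)$ with $\|g-f\|\le4\varepsilon$ and $S(g)\cap D=\emptyset$. If $f\in\mathcal C(K)$, one can take $g\in\mathcal C(K)$.*

*Proof.* (i) Lemma 2.2 gives a map $y:D\to K$ with $g(x,y(x))\in-\operatorname{int}C$. Put $u(x)=\nu(x-y(x))$. Suppose that $z=x+tu(x)\in L_i(x)$ for some $t>0$. Then $x$ lies strictly between $y(x)$ and $z\in\operatorname{int}K$, so $x\in\operatorname{int}K$. Hence $f_i(x,z)\le-\varepsilon$ and $g_i(x,z)<0$. Quasiconvexity gives $g_i(x,x)<0$, a contradiction.

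(ii) *Step 1.* We construct a map $a:D\to\mathbb R^n\setminus\{0\}$ with these properties:

(a) for each $x\in D$, we have $x-ta(x)\in K$ for small $t>0$;

(b) $f_i(x,y)>-2\varepsilon$ for all $i$ whenever $y=x+ta(x)\in K$ and $t\ge0$.

Choose $\rho\in(0,d)$ such that $|f_i(x,y)-f_i(x,y')|\le\varepsilon$ whenever $|y-y'|\le\rho$. Put

$$s_0=\frac{\rho}{2d^2},\qquad\lambda=\frac{\rho s_0}{1+s_0d},\qquad\tau=\frac\lambda{1+\lambda},$$

and let $u$ avoid $\Gamma_{\varepsilon,\tau}(D)$. The set $E$ of $x\in D$ for which $x+\mathbb R_+u(x)$ meets $K_\tau$ is compact and disjoint from $\operatorname{bd}K$. Choose $s_1>s_0$ with $B(c,1/s_1)\subset K$. Choose a map $s:D\to[s_0,s_1]$ equal to $s_0$ on $E$ and to $s_1$ on $D\cap\operatorname{bd}K$. Set

$$a(x)=u(x)+s(x)(x-c).$$

On $E$ we have $|a|\ge1/2$. Outside $E$ the ray of $u(x)$ misses $c$, so $a(x)\ne0$. Property (a) is clear at interior points. At boundary points it follows from $x-a(x)/s_1=c-u(x)/s_1\in K$.

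Suppose that (b) fails at $y=x+ta(x)$, and write $s=s(x)$. Then $t(1+sd)\ge|y-x|>\rho$, so $ts\ge\lambda$. Therefore

$$z:=\frac{y+tsc}{1+ts}=x+\frac{t}{1+ts}\,u(x)\in K_\tau .$$

Thus $x\in E$, $s=s_0$ and $t\le2d$. It follows that $|z-y|\le ts_0d\le\rho$, so $f_i(x,z)\le-\varepsilon$. This contradicts the choice of $u$.

*Step 2.* Put $\eta=2\varepsilon$. Let $R(x)=x+\mathbb R_+a(x)$ for $x\in D$, and $R(x)=\{x\}$ for $x\in K\setminus D$. Let $\Pi_i(x)$ be the set of $p\in\mathbb R^n$ such that

$$\langle p,y-x\rangle<f_i(x,y)\quad\text{for all }y\in K\text{ with }f_i(x,y)\le-\eta,\tag{3.1}$$

and also $\langle p,a(x)\rangle>0$ if $x\in D$.

By (b), the compact convex set $\{y:f_i(x,y)\le-\eta\}$ misses $R(x)$. Strict separation gives $p$ with $\langle p,y-x\rangle<0$ on this set, and with $\langle p,a(x)\rangle\ge0$ if $x\in D$. Add a small positive multiple of $a(x)$ when $x\in D$, and then multiply by a large constant. This shows that $\Pi_i(x)\ne\emptyset$. The values of $\Pi_i$ are convex, and the sets $\{x:p\in\Pi_i(x)\}$ are open by compactness of $K$ and $D$. Let $p_i$ be a continuous selection and define

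$$g_i(x,y)=\max\big\{f_i(x,y)-\eta,\ \min\{\eta,\langle p_i(x),y-x\rangle\}\big\}.$$

Then $g\in\mathcal Q(K)$, and (3.1) gives $f_i-\eta\le g_i\le f_i+2\eta$. For $x\in D$ and small $t>0$, all the numbers $g_i(x,x-ta(x))$ are negative. Hence $S(g)\cap D=\emptyset$.

If $f\in\mathcal C(K)$, replace (3.1) by

$$\langle p,y-x\rangle<f_i(x,y)+\eta\quad\text{for all }y\in K.$$

To find such a $p$, strictly separate the compact convex set $\{(y,r):y\in K,\ f_i(x,y)+\eta\le r\le\|f\|+\eta\}$ from $R(x)\times(-\infty,0]$. We obtain a function $\langle p,y-x\rangle-br$ that is negative on the first set and nonnegative on the second. The point $(x,\eta)$ shows that $b>0$, so we may take $b=1$. Adjust $p$ by a small multiple of $a(x)$ and select $p_i$ as before. Then $g_i(x,y)=\max\{f_i(x,y)-\eta,\langle p_i(x),y-x\rangle\}$ has the required properties. □

In particular, for $f\in\mathcal C(K)$, stability in $\mathcal C(K)$ and in $\mathcal Q(K)$ are equivalent. We now obtain the criterion.

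**Theorem 3.2.** *Let $f\in\mathcal Q(K)$, and let $D\subset K$ be compact. Consider the statements:*

(i) *$D$ is removable;*

(ii) *$\Gamma_{\varepsilon,\tau}(D)$ is trivial for all $\varepsilon>0$ and $\tau\in(0,1)$.*

*Then* (i) *implies* (ii). *If $m=1$ or $n\ge2m+1$, the two are equivalent.*

*Proof.* By Theorem 3.1, (i) holds if and only if all the sets $\Gamma_{\varepsilon,\tau}(D)$ are avoidable. Avoidable sets are trivial, and Proposition 2.9 gives the converse. □

Taking for $D$ the convex sets $K\cap B(x_0,r)$ gives the following.

**Corollary 3.3.** *Suppose that $m=1$ or $n\ge2m+1$, and let $f\in\mathcal Q(K)$. A point $x_0\in S(f)$ is stable if and only if for every $r>0$ there are $\varepsilon$ and $\tau$ such that*

$$\pi:\Gamma_{\varepsilon,\tau}(K\cap B(x_0,r))\to S^{n-1}$$

*is not null-homotopic. The mapping $S$ is l.s.c. at $f$ if and only if this holds at every $x_0\in S(f)$. The condition is sufficient for all $n$ and $m$.*

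We turn to scalarization. A *scalar family* is a map $h:\Delta\times K\times K\to\mathbb R$ such that $h(\xi,x,x)=0$ and $h(\xi,x,\cdot)$ is convex. Put

$$S(h)=\{x\in K:\text{for some }\xi\in\Delta,\ h(\xi,x,y)\ge0\text{ for all }y\in K\}.$$

For $f\in\mathcal C(K)$, the family $h_f(\xi,x,y)=\langle\xi,f(x,y)\rangle$ satisfies $S(h_f)=S(f)$ by separation. Call $x_0\in S(f)$ *scalarly stable* if each neighborhood of $x_0$ meets $S(h)$ for all scalar families $h$ sufficiently close to $h_f$ in the uniform norm. These families need not be linear in $\xi$.

The constant in the next lemma does not depend on $K$ or $n$.

**Lemma 3.4.** *Let $f\in\mathcal C(K)$ with $\|f\|\le\mu$, where $\mu>0$, and let $\delta=\mu(1+2\mu/\varepsilon)^{-m}$. Suppose that $D\subset K$ is compact, and that a scalar family $h$ satisfies $\|h-h_f\|\le\delta$ and $S(h)\cap D=\emptyset$. Then $\Gamma=\Gamma_{\varepsilon,\tau}(D)$ is trivial for every $\tau$.*

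*Proof.* By Lemma 2.2, choose a map $y:D\times\Delta\to K$ with $h(\xi,x,y(x,\xi))<0$. Put $s(x,\xi)=\nu(x-y(x,\xi))$. If $z=x+ts(x,\xi)\in K$ and $t>0$, convexity gives $h(\xi,x,z)>0$, so

$$\langle\xi,f(x,z)\rangle\ge-\delta.\tag{3.2}$$

Let $\Gamma'$ be the compact set of $(x,v)\in\Gamma$ with $v\in s(x,\Delta)$. For these pairs $x\in\operatorname{int}K$, as in Theorem 3.1(i). So $\Gamma'$ is covered by the relatively open sets

$$V_i=\{(x,v):x+t_iv\in\operatorname{int}K\text{ and }f_i(x,x+t_iv)<-\varepsilon/2\text{ for some }t_i>0\}.$$

A subordinate partition of unity is a map $\Gamma'\to\Delta$. Extend it to a map $\xi:\Gamma\to\Delta$.

We claim that $v\ne s(x,\xi(x,v))$ on $\Gamma$. Suppose that equality holds, so that $(x,v)\in\Gamma'$. Relabel the indices in the support of $\xi=\xi(x,v)$ as $1,\dots,k$, with $t_1\le\dots\le t_k$. At $z=x+t_lv$, convexity gives $f_i(x,z)\le0$ for $l<i\le k$. With $\sigma_l=\xi_1+\dots+\xi_l$, inequality (3.2) yields $\varepsilon\xi_l/2\le\delta+\mu\sigma_{l-1}$. Hence

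$$\sigma_l+\delta/\mu\le(1+2\mu/\varepsilon)(\sigma_{l-1}+\delta/\mu).$$

Iteration gives $1+\delta/\mu\le(1+2\mu/\varepsilon)^m\delta/\mu=1$, a contradiction.

Thus $\pi$ is homotopic to $-s(x,\xi(x,v))$, and hence to $-s(x,e_1)$. □

**Theorem 3.5.** *Let $X$ be a real Hausdorff locally convex space. Assume that:*

(i) *$K\subset X$ is compact and convex, and $2m+1\le\dim K\le\infty$;*

(ii) *$f\in\mathcal C(K)$.*

*Then a point $x_0\in S(f)$ is stable in $\mathcal C(K)$ if and only if it is scalarly stable.*

*Proof.* Scalar stability implies stability, since $\|h_g-h_f\|=\|g-f\|$ and $S(h_g)=S(g)$.

Suppose that $x_0$ is not scalarly stable. Then some closed neighborhood $D$ of $x_0$ in $K$ misses $S(h)$ for families $h$ arbitrarily close to $h_f$. Fix $\varepsilon>0$, put $\mu=\|f\|+1$, and take $\delta$ from Lemma 3.4. Choose such an $h$ with $\|h-h_f\|\le\delta/3$. By compactness there is $0<\beta<\min\{\delta/3,\varepsilon,1\}$ with $\min_yh(\xi,x,y)<-\beta$ on $\Delta\times D$.

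We approximate $f$ and $h$ by functions of finitely many coordinates. On $K$ the given topology agrees with the weak topology. Also, every continuous convex function on $K$ is a uniform limit of finite maxima of continuous affine functions on $X$. So $\Delta\times K$ has a finite cover by basic weakly open sets $U_l$, with such maxima $\varphi_l$ satisfying

$$|h(\xi,x,y)-\varphi_l(y)|\le\beta/2\qquad((\xi,x)\in U_l,\ y\in K).$$

Do the same for each $f_i$, omitting $\xi$. Let $\Lambda:X\to\mathbb R^N$ collect all the linear functionals involved, and add more so that $K'=\Lambda K$ has dimension at least $2m+1$.

The sets $U_l$ and the functions $\varphi_l$ descend to $\Delta\times K'$ and $K'$. With a subordinate partition of unity $\lambda_l$, define on $K'$ the scalar family

$$h'(\xi,x',y')=\sum_l\lambda_l(\xi,x')\big(\varphi_l(y')-\varphi_l(x')\big).$$

Define $f'\in\mathcal C(K')$ in the same way. Their pullbacks by $\Lambda$ are within $\beta$ of $h$ and $f$. Hence $\|f'\|\le\mu$, $\|h'-h_{f'}\|\le\delta$ and $S(h')\cap\Lambda D=\emptyset$.

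Apply Lemma 3.4, Proposition 2.9 and Theorem 3.1(ii) in the affine hull of $K'$. They give $g'\in\mathcal C(K')$ with $\|g'-f'\|\le4\varepsilon$ and $S(g')\cap\Lambda D=\emptyset$. Then $g(x,y)=g'(\Lambda x,\Lambda y)$ belongs to $\mathcal C(K)$, is within $5\varepsilon$ of $f$, and has no solution in $D$. So $x_0$ is not stable. □

The counterexamples will be vector variational inequalities:

$$f_i(x,y)=\langle F_i(x),y-x\rangle,\qquad F_i:K\to\mathbb R^n\text{ continuous}.\tag{3.3}$$

**Lemma 3.6.** *For* (3.3), *a compact set $D\subset\operatorname{int}K$ is removable if and only if for every $\delta>0$ there is a map $u:D\to\mathbb S$ with $\langle F_i,u\rangle\ge-\delta$ for all $i$.*

*Proof.* Choose $\rho>0$ and $\tau$ with $D+B(0,\rho)\subset K_\tau$. A map avoiding $\Gamma_{\varepsilon,\tau}(D)$ satisfies $\langle F_i,u\rangle>-\varepsilon/\rho$. Conversely, a map as in the statement with $\delta<\varepsilon/d$ avoids $\Gamma_{\varepsilon,\tau}(D)$ for every $\tau$. Apply Theorem 3.1. □

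We shall twice use the following observation. Let $H$ be a vector-valued map on a compact set, let $\mu=\max|H|$, and fix $\kappa>0$. Suppose that a unit field $u=(u',u'')$ satisfies

$$\kappa|u''|\le\langle H,u'\rangle+\delta.\tag{3.4}$$

Then $|u'|\ge(\kappa-\delta)/(\kappa+\mu)$ and $\langle H,u'\rangle\ge-\delta$. Let $A$ be a fixed compact subset on which $H\ne0$. For small $\delta$, it follows that $u'$ vanishes nowhere, and that $\nu(u')$ and $\nu(H)$ are never antipodal on $A$. By Lemma 2.3, $H|_A$ then has a nowhere vanishing extension.

**Theorem 3.7.** *Let $m\notin\{1,3,7\}$, $n=2m$ and $K=[-1,1]^n$. There is a problem* (3.3) *such that:*

(i) *$0$ is an isolated stable solution;*

(ii) *$0$ is not scalarly stable;*

(iii) *all the sets $\Gamma_{\varepsilon,\tau}(D)$ with $D\subset\operatorname{int}K$ compact are trivial.*

*Proof.* Choose a map $H:\mathbb R^{2m}\to\mathbb R^{m+1}$ that vanishes only at $0$ and represents on spheres about $0$ a nonzero class $\alpha\in\pi_{2m-1}(S^m)$ with zero suspension. Such a class exists by Lemma 2.5. Let $a_1,\dots,a_m$ be the vertices of a simplex in $\mathbb R^{m-1}$ with barycenter $0$, and put $F_i=(H,a_i)$.

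An interior point $x$ is a solution exactly when $0\in\operatorname{co}\{F_1(x),\dots,F_m(x)\}$, that is, when $x=0$. There is $\kappa>0$ with $\min_i\langle a_i,u''\rangle\le-\kappa|u''|$ for all $u''$. If a ball $B(0,r)$, $r<1$, were removable, Lemma 3.6 would give (3.4) on it for every $\delta$. The observation, with $A=\operatorname{bd}B(0,r)$, would imply $\alpha=0$. This proves (i).

The map

$$\Phi(x,\xi)=\sum\xi_iF_i(x)=\Big(H(x),\sum\xi_ia_i\Big)$$

has a single zero, in the relative interior of $K\times\Delta$. On small spheres about this zero it represents, up to sign, the $(m-1)$-fold suspension of $\alpha$, which is trivial. So we can redefine $\Phi$ inside an arbitrarily small ball to obtain a nowhere vanishing map $\Phi'$, without increasing the maximum of the norm on that ball. The scalar families $\langle\Phi'(x,\xi),y-x\rangle$ approach $h_f$ and have no solution in $\operatorname{int}K$. This proves (ii), and (iii) follows from Lemma 3.4. □

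In Example 1.1, $H$ is the Hopf map composed with a map of degree two. It represents twice a generator of $\pi_3(S^2)=\mathbb Z$, whose suspension in $\pi_4(S^3)=\mathbb Z/2$ is zero. So the proof applies to it.

Finally we ask whether stability can be tested. Semialgebraic data are given by formulas with rational coefficients.

**Theorem 3.8.** *There is an algorithm which, given $n\ge2m+1$, a semialgebraic convex body $K\subset\mathbb R^n$ and a semialgebraic $f\in\mathcal Q(K)$, computes a semialgebraic description of the set of stable solutions. In particular, it decides whether $S$ is l.s.c. at $f$.*

*Proof.* We use effective quantifier elimination, triangulation and computation of connected components [3]. We also use [6, Theorem A]: it is decidable whether two simplicial maps from a finite complex to a simply connected finite complex are homotopic as pointed maps.

Choose $c$ rational. The compact sets $\Gamma_{\varepsilon,\tau}(K\cap B(x_0,r))$ form a semialgebraic family with parameter $(x_0,r,\varepsilon,\tau)$. By Hardt's theorem [3, 10], the parameter set has a finite semialgebraic partition such that the family is semialgebraically a product over each piece. Such a partition and trivialization exist over the real algebraic numbers. They can be found by exhaustive search, since being a trivialization is a first-order property. We refine the pieces to be connected, and hence path connected.

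Over one piece, the projections $\pi$ form a continuous family of maps from a fixed fiber to $\mathbb S$. So either all of them are null-homotopic or none is. Choose an algebraic parameter in the piece and triangulate its fiber. Subdivide until $\pi$ has a simplicial approximation; the required condition on stars is first-order. Since $n\ge3$, the sphere $\mathbb S$ is simply connected, and [6] decides null-homotopy on each component of the fiber.

We have thus computed the semialgebraic set of parameters for which $\pi$ is null-homotopic. Corollary 3.3 and quantifier elimination complete the proof. □

**Theorem 3.9.** *Fix $n\ge8$ and $m\ge n+2-2\lfloor n/4\rfloor$; the latter holds whenever $n\le2m-7$. Let $K=[-1,1]^n$. No algorithm decides whether $0$ is a stable solution of* (3.3), *even if the $F_i$ are positively homogeneous and piecewise linear with rational coefficients.*

*Proof.* Put $j=2\lfloor n/4\rfloor-2$ and $k=n-j-1$. Then $j\ge2$ is even, $n-1\ge2j+3$ and $m>k$.

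Take an instance $(W,A,\alpha)$ of Proposition 2.10. Place $W$ in a facet of $K$ by a rational affine embedding. Compute a rational triangulation of $\operatorname{bd}K$ in which subdivisions of $W$ and $A$ are full subcomplexes. Define simplexwise linear maps $\chi,\psi,H$ on $\operatorname{bd}K$ by their values at the vertices: $\chi=1$ on $A$, $\psi=1$ on $W$, $H=\alpha$ on $A$, and all other values are zero. (The function $\psi$ plays the part of the inequalities used in [8] to pass to a cube.)

Discarding the other barycentric coordinates and normalizing gives retractions $r_A:\{\chi>0\}\to A$ and $r_W:\{\psi>0\}\to W$. On their domains,

$$H=\chi\,(\alpha\circ r_A),\qquad H=\psi\,(H\circ r_W),\qquad\chi=\psi\,(\chi\circ r_W).\tag{3.5}$$

Also $\chi\le\psi$ and $|H|\le\mu\chi$, where $\mu=\max|\alpha|$.

Write $\mathbb R^n=\mathbb R^{j+1}\times\mathbb R^k$, with $e_1,\dots,e_k$ the standard basis of the second factor. On $\operatorname{bd}K$ put

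$$F_i=(0,e_i)\quad(i\le k),\qquad F_i=(H,-\psi\mathbf 1)\quad(k<i\le m),$$

and extend by $F_i(tz)=tF_i(z)$. The origin is a solution. It suffices to show that it is unstable if and only if $\alpha$ extends to $W$.

Suppose that it is unstable. Then some cube $rK$, $0<r<1$, is removable. By Lemma 3.6 and homogeneity, for each $\delta>0$ there is a unit field $u=(u',u'')$ on $W$ with

$$u_i''\ge-\delta\quad(i\le k),\qquad\sum_iu_i''\le\langle H,u'\rangle+\delta.$$

Hence $|u''|\le\sum_i|u_i''|\le\langle H,u'\rangle+(2k+1)\delta$. This has the form (3.4), so $\alpha=H|_A$ extends to $W$ without zeros.

Conversely, let $\bar\alpha$ be a nowhere vanishing extension. Fix $\delta\in(0,1)$ and put $A_\delta=W\cap\{\chi\ge\delta\}$. For $z\in A_\delta$, the segment from $z$ to $r_Az$ lies in $W$. By (3.5),

$$\nu(H)=\nu(\bar\alpha\circ r_A)\simeq\nu(\bar\alpha)\quad\text{on }A_\delta.$$

So there is a map $\beta:W\to S^j$ equal to $\nu(H)$ on $A_\delta$. Choose $\theta:\operatorname{bd}K\to[0,1]$ equal to $1$ where $\psi\ge\delta$ and to $0$ where $\psi\le\delta/2$. Define

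$$u=\nu\big(\theta\,(\beta\circ r_W),\ (1-\theta)e_1\big),$$

where the first entry is read as zero when $\theta=0$.

We have $u''\ge0$ and $\psi\langle\mathbf 1,u''\rangle\le\delta$. Where $\chi\ge\delta$, (3.5) gives $u'=\nu(H)$. Elsewhere $|H|\le\mu\delta$. Therefore $\langle F_i,u\rangle\ge-(\mu+1)\delta$ on $\operatorname{bd}K$ for all $i$.

Set $u(tz)=u(z)$ for $z\in\operatorname{bd}K$ and $\delta\le t\le1$. The map $u$ omits the point $(0,-e_1)$ of $\mathbb S$, so it extends over the remaining cube $\delta K$. On that cube $|F_i|\le\delta\max_K|F_i|$. Since $\delta$ is arbitrary, Lemma 3.6 shows that $\frac12K$ is removable. Thus $0$ is unstable. □

**Remark 3.10.** For each $n\ge8$, Theorems 3.8 and 3.9 leave at most three values of $m$ unsettled. Theorem 3.9 concerns lower semicontinuity at a prescribed solution; it makes no claim about deciding lower semicontinuity at all solutions together. Whether the criterion and the scalarization theorem hold for $n=2m$ with $m=3$ or $7$ remains open here.
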